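# PAPANGELOU DENOISING FROM A SINGLE COIN TOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Denoising Papangelou Score Matching (Anonymous, 2026) rests on a theorem about thinning and Poisson noise. The conditional intensity of the corrupted process is a posterior mean of an explicit target, and regression on that target is equivalent to noisy pseudolikelihood. We give a shorter proof under the original hypotheses. The corrupted density is the clean density averaged over corruptions of its argument, so adding a point to the argument raises only one question: does that point survive the thinning? The resulting two-term formula gives the existence of the noisy intensity, its lower bound, and the denoising identity together. One expansion of the loss then gives both the risk equivalence and the population field matching theorem.

## 1 INTRODUCTION

A generative model for point patterns can be trained by corrupting the data and learning where the corrupted patterns tend to accept a new point. Anonymous (2026), called the source below, develops this approach for cell configurations. Its central result, Theorem 2, expresses the noisy Papangelou intensity through the clean one and deduces that pseudolikelihood training is a denoising regression.

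The source's proof works with expected sums over points. It separates these sums into retained and inserted points twice, first to bound the noisy intensity from below and then to identify it. A further argument compares null sets. The risk equivalence is then derived from the source's Theorem 1, a conditional Bregman decomposition, and Jensen's inequality.

Here we compute the noisy intensity directly, as a ratio of two values of one density. We use no result of the source and no existing rule for transforming Papangelou intensities. The proof has two parts:

- **One formula for the noisy field.** Conditioning on a single Bernoulli variable replaces both decompositions and the comparison of null sets.
- **One expansion for both risks.** The source's Theorems 1 and 2 become two cases of the same calculation, with explicit constants.

## 2 RELATED WORK

**Transformations of Papangelou intensities.** Decreusefond & Vasseur (2018) give separate rules for independent thinning and superposition, and Cronie et al. (2024) also treat thinning. Composing these rules yields the denoising identity, which the source proves directly with test functions. These are the closest earlier results. Citing them would assume most of what is to be proved.

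**Mehler's formula.** Thinning followed by Poisson insertion is the Ornstein–Uhlenbeck semigroup on Poisson space (Last et al., 2016). Its reversibility is classical, and our equation (7) is its known commutation relation with the add-one difference operator (Last, 2016, Lemma 6). Dello Schiavo et al. (2023) use this semigroup to study entropy and curvature. Schuhmacher (2009) computes densities of thinned processes. We reprove the two properties we need. Our contribution is the observation that they reduce the source's theorem to a division.

**Score identities.** The Euclidean counterpart is the target score identity of De Bortoli et al. (2024), who trace it to Blachman (1965). Their first proof moves a derivative onto the clean density, and we do the same with an added point. Expanding a loss and replacing its cross term is the argument of Vincent (2011). The source records a Bregman version of that expansion in its Proposition 4, with integrability assumed, but proves Theorem 2 by the longer route above.

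## 3 PRELIMINARIES

Let $E$ be a standard Borel space with a diffuse $\sigma$-finite measure $\mu$. This includes the marked windows of the source. Configurations are finite subsets of $E$, and $X+u$ abbreviates $X\cup\{u\}$. All functions are measurable.

### 3.1 POISSON REFERENCE

For integrable $\eta\ge0$, let $\Pi_\eta$ be the Poisson law with intensity measure $\eta\mu$. Fix $\nu:E\to(0,\infty)$ with $\bar\nu=\int\nu\,d\mu\in(0,\infty)$, and put $\Pi=\Pi_\nu$. We use two textbook facts (Last & Penrose, 2017, Chapters 4 and 5).

*Splitting.* Keep each point $x$ of a $\Pi_\eta$ sample independently with probability $a(x)$. The kept and discarded configurations are independent, with laws $\Pi_{a\eta}$ and $\Pi_{(1-a)\eta}$.

*Mecke's formula.* For every $h\ge0$,
$$\mathbb E_{\Pi_\eta}\sum_{z\in X}h(z,X\setminus\{z\})=\mathbb E_{\Pi_\eta}\int h(u,X)\,\eta(u)\,\mu(du).$$

### 3.2 PAPANGELOU INTENSITY AS A DENSITY RATIO

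A law $P$ has Papangelou intensity $\lambda$ if the Georgii–Nguyen–Zessin (GNZ) identity
$$\mathbb E_P\sum_{z\in X}h(z,X\setminus\{z\})=\mathbb E_P\int h(u,X)\,\lambda(u;X)\,\mu(du)\tag{1}$$
holds for all $h\ge0$. Suppose that $P=p\,\Pi$. Mecke's formula, applied to $h(u,X)p(X+u)$, turns the left side into $\mathbb E_\Pi\int h(u,X)\nu(u)p(X+u)\,\mu(du)$. Hence (1) is equivalent to the familiar relation
$$\nu(u)\,p(X+u)=\lambda(u;X)\,p(X)\qquad\mu\otimes\Pi\text{-a.e.}\tag{2}$$
This equivalence does not require $p$ to be positive.

## 4 THE DENOISING THEOREM

### 4.1 CORRUPTION AND NOISY INTENSITIES

Throughout, $X_0\sim P_0=p_0\Pi$ and $\mathbb E|X_0|<\infty$. For $t>0$, let $a_t=e^{-t}$ and
$$X_t=\mathrm{Thin}_{a_t}(X_0)\cup Z_t,\qquad Z_t\sim\Pi_{(1-a_t)\nu}.$$
Here $\mathrm{Thin}_a$ keeps points independently with probability $a$, and $Z_t$ is independent of the data and the thinning. Write $K_t$ for this Markov kernel and $P_t$ for the law of $X_t$. We will show along the way that $P_t$ is equivalent to $\Pi$ and has a Papangelou intensity satisfying
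$$\lambda_t(u;X)\ge(1-a_t)\nu(u)\qquad\mu\otimes P_t\text{-a.e.}\tag{3}$$

### 4.2 RISKS AND STATEMENTS

Draw $t$, independently of $X_0$, from a density on an interval $[\varepsilon,t_{\max}]\subset(0,\infty)$. For a positive field $g=g_t(u;X)$, the noisy negative pseudolikelihood is
$$\mathcal L_{\rm NPL}(g)=\mathbb E\int g_t(u;X_t)\,\mu(du)-\mathbb E\sum_{z\in X_t}\log g_t(z;X_t\setminus\{z\}).$$
Call $g$ *admissible* if both expectations are finite with $|\log g|$ in place of $\log g$. This is the source's finiteness condition. Let
$$D(x\|y)=x\log(x/y)-x+y,\qquad x\ge0,\ y>0,$$
which is nonnegative and vanishes only at $x=y$. We keep the source's theorem numbers.

**Theorem 1** (Population field matching)**.** *If $g$ and $\lambda$ are admissible, then*
$$\mathcal L_{\rm NPL}(g)-\mathcal L_{\rm NPL}(\lambda)=\mathbb E\int D\big(\lambda_t(u;X_t)\,\|\,g_t(u;X_t)\big)\,\mu(du).\tag{4}$$
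*In particular, $\lambda$ minimizes $\mathcal L_{\rm NPL}$, and the two sides have the same minimizers in any admissible family.*

When $P_0$ has a Papangelou intensity $f$, define the target and the denoising risk by
$$T_t(u;X_0)=1-a_t+a_t\frac{f(u;X_0)}{\nu(u)},\qquad
\mathcal L_{\rm DPSM}(g)=\mathbb E\,D\Big(T_t(U;X_0)\,\Big\|\,\frac{g_t(U;X_t)}{\nu(U)}\Big),$$
where $U\sim\nu\mu/\bar\nu$ is independent of everything else.

**Theorem 2** (Denoising identity and risk equivalence)**.** *Suppose that $P_0$ has a Papangelou intensity $f$. For every $t>0$,*
$$\lambda_t(u;X)=(1-a_t)\nu(u)+a_t\,\mathbb E[f(u;X_0)\mid X_t=X]\qquad\mu\otimes P_t\text{-a.e.}\tag{5}$$
*If also $g$ and $\lambda$ are admissible and $\mathbb E[T_t(U;X_0)\log_+T_t(U;X_0)]<\infty$, then*
$$\mathcal L_{\rm DPSM}(g)=\bar\nu^{-1}\mathcal L_{\rm NPL}(g)+C,\tag{6}$$
*where $C=\mathbb E\big[T_t(U;X_0)\{\log(\nu(U)T_t(U;X_0))-1\}\big]$ is finite and does not depend on $g$.*

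**The coin toss.** The kernel $K_t$ is reversible for $\Pi$, so $P_t$ has density
$$p_t(X)=\mathbb E\,p_0(\mathrm{Thin}_{a_t}(X)\cup Z_t).$$
A point $u\notin X$ added to the argument is either discarded or kept, so
$$p_t(X+u)=(1-a_t)\,p_t(X)+a_t\,K_t[p_0(\cdot+u)](X).\tag{7}$$
Multiplying by $\nu(u)/p_t(X)$ gives (5). Appendix A.1 contains the complete argument, and Appendix A.2 proves (4) and (6).

## 5 DISCUSSION

The table compares the two proofs. The additional input in ours is reversibility, which follows from exchanging two identically distributed Poisson samples.

| Step | Source (Appendices A.1–A.4) | This proof |
|---|---|---|
| $\Pi\ll P_t$ | Domination of a second Poisson law, and the density between Poisson laws | Iterate (7) |
| Bound (3) | Split the GNZ sum into retained and inserted points | Drop the last term of (7) |
| Identity (5) | Split again, build an averaged test function, apply GNZ and Mecke to the parts, and recombine | Divide (7) by $p_t$ |
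| Risks (4), (6) | Prove Theorem 1, then use a conditional Bregman decomposition and conditional Jensen | One expansion and one pointwise bound |

The source's appendix also states the identity for arbitrary Poisson noise, and Appendix A.3 shows that the same coin toss covers that version. Its bound on reverse generation error (Theorem 5 there) is a separate result that we do not revisit.

## A PROOFS

### A.1 THE NOISY FIELD AND THE DENOISING IDENTITY

*Proof of (3) and (5).* Fix $t>0$, and write $a=a_t$ and $K=K_t$.

**The density.** By splitting, a $\Pi$ sample and its corruption have the joint law of $(A\cup B,\,A\cup B')$, where $A\sim\Pi_{a\nu}$ and $B,B'\sim\Pi_{(1-a)\nu}$ are independent. Exchanging $B$ and $B'$ gives
$$\Pi(d\xi)\,K(\xi,dX)=\Pi(dX)\,K(X,d\xi),$$
and in particular $\Pi K=\Pi$. After multiplication by $p_0(\xi)$, the left side is the law of $(X_0,X_t)$. The right side therefore shows that $p_t:=Kp_0$ is a density of $P_t$ and that, for $F\ge0$,
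$$K(Fp_0)(X)=p_t(X)\,\mathbb E[F(X_0)\mid X_t=X]\qquad\Pi\text{-a.e.}\tag{8}$$

**The added point.** For $u\notin X$, a corruption of $X+u$ is a corruption of $X$ to which $u$ is added independently with probability $a$. This proves (7) for every such pair, with values in $[0,\infty]$.

Iterating (7) gives $p_t(X)\ge(1-a)^{|X|}p_t(\emptyset)$, and $p_t(\emptyset)>0$ because $X_t$ is empty with positive probability. Thus $P_t$ is equivalent to $\Pi$. By (2) and (7), it has the Papangelou intensity
$$\lambda_t(u;X)=\frac{\nu(u)\,p_t(X+u)}{p_t(X)}=(1-a)\nu(u)+a\,\frac{K[\nu(u)p_0(\cdot+u)](X)}{p_t(X)}.\tag{9}$$
We set $\lambda_t=\nu$ on the null set where $u\in X$ or $p_t(X)=\infty$. This field is jointly measurable in $(t,u,X)$, and it is finite almost everywhere by (1) with $h=1$. The last term of (9) is nonnegative, which proves (3).

If $P_0$ has intensity $f$, then (2) says that $\nu(u)p_0(\xi+u)=f(u;\xi)p_0(\xi)$ for $\mu\otimes\Pi$-almost every $(u,\xi)$. Since $\Pi K=\Pi$, we may substitute this under $K$ for almost every $(u,X)$. By (8), the last term of (9) becomes $a\,\mathbb E[f(u;X_0)\mid X_t=X]$, which proves (5). ∎

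### A.2 THE TWO RISK IDENTITIES

*Proof of (4) and (6).* Write $\langle\,\cdot\,\rangle=\mathbb E\int\cdot\;\mu(du)$, where the expectation is over $(t,X_0,X_t)$ and fields are evaluated at $(t,u,X_t)$. Let $\tau$ be either $\lambda_t(u;X_t)$ or, when $f$ exists, $\nu(u)T_t(u;X_0)$.

In both cases $\tau$ has conditional mean $\lambda_t(u;X_t)$ given $(t,X_t)$. In the second case this is (5). So (1) gives, for every field $h\ge0$,
$$\langle\tau h\rangle=\langle\lambda h\rangle=\mathbb E\sum_{z\in X_t}h_t(z;X_t\setminus\{z\}).$$
For admissible $g$, apply this to the positive and negative parts of $\log g$. It shows that $\tau\log g$ is integrable and that $\mathcal L_{\rm NPL}(g)=\langle g-\tau\log g\rangle$. The definition of $D$ now yields
$$\langle D(\tau\|g)\rangle=\mathcal L_{\rm NPL}(g)+\langle\tau\log\tau-\tau\rangle.\tag{10}$$
The last term exists in $(-\infty,\infty]$, because its integrand is the nonnegative function $D(\tau\|g)$ minus an integrable one.

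For $\tau=\lambda$, that term equals $-\mathcal L_{\rm NPL}(\lambda)$. This proves (4).

For $\tau=\nu T$, we have $D(\tau\|g)=\nu D(T\|g/\nu)$, so (10) divided by $\bar\nu$ is (6). It remains to check that $C<\infty$. By (3), $\nu\le\lambda/(1-e^{-\varepsilon})$, and hence
$$\tau\log\tau\le\nu T\log_+T+\tau\log\lambda+\tau\log\frac1{1-e^{-\varepsilon}}.$$
The first term is integrable by hypothesis. The other two are integrable because $\lambda$ is admissible and $\langle\tau\rangle=\langle\lambda\rangle$. ∎

This completes the proofs of Theorems 1 and 2.

### A.3 ARBITRARY POISSON NOISE

Equation (26) of the source allows $Y=\mathrm{Thin}_a(X_0)\cup Z$ with any $a\in[0,1]$ and independent $Z\sim\Pi_\eta$. It assumes that $f$ exists, but not that $P_0\ll\Pi$.

Absolute continuity is automatic. Let $N\subset\{|X|=n\}$ be $\Pi$-null, with $n\ge1$. By Mecke's formula, $\{(u,X):X+u\in N\}$ is $\mu\otimes\Pi$-null. By (1),
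$$nP_0(N)=\mathbb E\int\mathbf 1_N(X_0+u)\,f(u;X_0)\,\mu(du),$$
which vanishes if $P_0\ll\Pi$ on $\{|X|=n-1\}$. Induction from $\Pi(\{\emptyset\})>0$ gives $P_0=p_0\Pi$.

The case $a=0$ is Mecke's formula. For $a>0$, put $\nu'=a\nu+\eta$ and take $B'\sim\Pi_\eta$ in Appendix A.1. Let $K'$ keep each point $x$ with probability $a\nu(x)/\nu'(x)$ and add independent $\Pi_{(1-a)\nu}$ noise. By splitting, $(A\cup B',A\cup B)$ has law $\Pi_{\nu'}(dX)K'(X,d\xi)$. As before, $\Pi_{\nu'}K'=\Pi$, the law of $Y$ has density $q=K'p_0$ relative to $\Pi_{\nu'}$, and the analogue of (8) holds. The coin toss gives
$$\begin{aligned}
\nu'(u)\,q(X+u)&=\eta(u)\,q(X)+a\,K'[\nu(u)p_0(\cdot+u)](X)\\
&=\big\{\eta(u)+a\,\mathbb E[f(u;X_0)\mid Y=X]\big\}\,q(X)
\end{aligned}$$
for $\mu\otimes\Pi_{\nu'}$-almost every $(u,X)$. By (2) with reference $\nu'$, the expression in braces is the Papangelou intensity of $Y$. ∎
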